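\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,tcolorbox}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vac}{\varnothing}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\LOCC}{\mathsf{LOCC}}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\DeclareMathOperator{\swap}{SWAP}

\title{Sharp trade-offs between copies and qubits\\ in distributed inner product estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob hold $k$ copies of unknown $n$-qubit states $\ket\psi$ and $\ket\phi$. They want to estimate $|\langle\psi|\phi\rangle|^2$ to error $\eps$, using free classical communication and $q$ qubits in total. Arunachalam and Schatzki proved that $k=\Theta(\sqrt{2^{n-q}})$ for constant $\eps$ if $q$ is specified only up to a constant factor. This leaves the exponent open, and we determine it. For constant $\eps$ and all but a discrete set of success probabilities, the sample complexity with a budget of exactly $q$ qubits is $\Theta(1+\sqrt{2^{n-q/m}})$. Here $m=\Theta(1/\eps)$ is an integer defined by a one-variable problem about polynomials. For general $\eps$ we determine the whole trade-off up to a factor $O(\log(1/\eps))$ in $q$. In particular, for $1\le q\le1/\eps$ the sample complexity is $1/\eps^2+\sqrt{2^n/q}/\eps$, up to a factor $O(\sqrt{\log(1/\eps)})$.
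\end{abstract}

\section{Introduction}
The swap test~\cite{BCWW01} compares two unknown states using a number of copies that does not depend on their dimension. It does, however, need both states in one place. In cross-platform verification~\cite{Elb20} they are prepared in different laboratories. This leads to \emph{distributed inner product estimation}: Alice has $k$ copies of $\ket\psi\in\C^d$, Bob has $k$ copies of $\ket\phi\in\C^d$, where $d=2^n$, and they must estimate $f=|\langle\psi|\phi\rangle|^2$ to additive error $\eps$.

Two results frame this problem. $(i)$ Under local operations and classical communication ($\LOCC$), Anshu, Landau and Liu~\cite{ALL22} showed that the sample complexity is $\Theta(1/\eps^2+\sqrt d/\eps)$. $(ii)$ Arunachalam and Schatzki~\cite{AS24} allowed $q$ qubits of communication as well. For constant $\eps$ they showed that $\Omega(\sqrt{2^{n-q}})$ copies are needed, and that this many suffice with $O(q)$ qubits (for $q\gtrsim\log n$). The constant hidden in $O(q)$ is of order $1/\eps^2$, and $q$ appears in an exponent. So for a given budget of qubits, their bounds can be exponentially far apart. We address the two questions that remain.
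\begin{enumerate}
\item For constant accuracy, how many copies are needed with a budget of exactly $q$ qubits?
\item How does the trade-off depend on $\eps$? The protocol of~\cite{AS24} uses more than $1/\eps^2$ qubits. Are smaller budgets of any use?
\end{enumerate}

\subsection{Results}
Our main result answers the first question up to a constant factor in $k$. Consider randomized estimators of a number $f\in[0,1]$ whose output probabilities are polynomials in $f$. Let $m$ be the least degree at which such an estimator reaches the required accuracy and success probability.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:inf1}
Fix $\eps$, and fix a success probability outside a discrete set of borderline values. With $q$ qubits of communication and arbitrary $\LOCC$, the sample complexity is
\[
k=\Theta\Big(1+\sqrt{2^{\,n-q/m}}\Big)\qquad\text{for all $n$ and $q$.}
\]
The integer $m$ satisfies $1/(2\eps)-1\le m=O(1/\eps)$.
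\end{theorem}

In this notation, the lower bound of~\cite{AS24} has $1$ in place of $m$, and their upper bound has $\Theta(1/\eps^2)$. So neither is tight. For example, with $q=n$ and $\eps<1/4$ their lower bound is trivial, whereas $\Omega(2^{n/4})$ copies are in fact necessary. A constant number of copies suffices if and only if $q\ge mn-O(1)$.

In our second result all constants are absolute, and the success probability is $2/3$.

\begin{theorem}[Informal; see Theorems~\ref{thm:ub} and~\ref{thm:lb}]\label{thm:inf2}
For $\eps\le1/48$, every protocol with $q$ qubits needs
\[
k=\Omega\Big(\frac1{\eps^2}+\frac1\eps\sqrt{\frac{d}{q+1}}\;2^{-O(\eps q)}\Big)
\]
copies, and this many suffice with $O(q\log(1/\eps))$ qubits. With a budget of exactly $q$ qubits:
\begin{enumerate}
\item[(a)] for $1\le q\le1/\eps$, the sample complexity is $1/\eps^2+\sqrt{d/q}/\eps$, up to a factor $O(\sqrt{\log(1/\eps)})$;
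\item[(b)] for $q\ge C\eps^{-1}\log(1/\eps)$, it is $\Theta\big(1/\eps^2+\sqrt d\;2^{-\Theta(\eps q)}\big)$.
\end{enumerate}
The upper bounds also hold for estimating $\Tr[\rho\sigma]$ from mixed states.
\end{theorem}

For comparison,~\cite{AS24} prove the lower bound $\Omega(1/\eps^2+\sqrt{d/2^q}/\eps)$ and, for large enough $q$, the upper bound $O(\eps^{-2}(1+\sqrt d\,2^{-\Omega(\eps^2q)}))$.\footnote{In the expressions $\sqrt{d/q}$ of~\cite[Section 3]{AS24}, the letter $q$ stands for a \emph{dimension}, as their Theorem 1.1 and their proofs show. In this paper $q$ always counts \emph{qubits}.} Part (a) shows that very small budgets do help. For instance, $O(\log(1/\eps))$ qubits reduce the term $\sqrt d/\eps$ by any desired constant factor, although that is far too few qubits for $1/\eps^2$ swap tests.

\paragraph{Proof sketch.}
After twirling, the output probabilities of a protocol are polynomials in $f$. We reverse their coefficients and expand the result in Jacobi polynomials. A partial transposition argument bounds each term of this expansion by $2^q$ times its value for the constant polynomial $1$. It follows that the coefficient of $f^j$ is $O(2^q(k^2/d)^j)$. Hence a protocol with $2^q(k^2/d)^m\ll1$ is close to an estimator of degree $m-1$. The same expansion controls the polynomials at complex arguments, which gives the lower bound for general $\eps$.

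For the upper bound in Theorem~\ref{thm:inf1}, we cut $\C^d$ into random blocks of dimension $D$, as in~\cite{AS24}. We do not look for blocks in which both parties have a copy. Instead we extract blocks containing \emph{one} copy, whose location is in superposition between the laboratories. A quantum walk on these locations has an eigenphase that encodes $f$. Each move costs $\log D+O(1)$ qubits, and $m$ moves realize any estimator of degree $m$.

For small budgets we introduce a \emph{weak swap test}. It rotates a qubit of Alice's by an angle whose mean is $a$ times the acceptance probability of the swap test. Its only quantum message is empty except with probability $O(Da^2)$. Running $1/\eps^2$ such tests with $a\approx\eps$ produces only $O(D)$ nonempty messages, so the joint message is highly compressible.

\subsection{Related works and open questions}
The closest work is~\cite{AS24}. Gong et al.~\cite{GHYZ24} bound the communication per copy rather than in total, and Chen et al.~\cite{CDSW26} study state certification with many communication-limited nodes. A recent preprint~\cite{CF26}, of which we have seen only an excerpt, reports quadratic savings from classical feedback in distributed readout tasks that include swap expectations. We claim no priority for the idea that interaction saves a quadratic factor in $1/\eps$, which goes back to~\cite{BCW98,BHMT02}. Our subject is the trade-off with the number of copies.

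We use several known ideas. Partial transposition is used for testing lower bounds in~\cite{Har23,AB26}. Approximating a protocol by a low-degree polynomial follows Razborov~\cite{Raz03}, and the degree bound $\Omega(1/\eps)$ is familiar from approximate counting~\cite{NW99}. Our first protocol combines parity checks on delocalized particles, as in quantum telescopy~\cite{KBDL19}, with a Szegedy walk~\cite{Sze04} and quantum signal processing~\cite{LC17,Haa19}. The weak swap test was suggested by the implementation of weak gates from weak entanglement~\cite{CDKL01} and by gain-tuned optical teleportation~\cite{PR99}. The schedule of repetitions in our phase estimation is as in~\cite{Hig09}.

\paragraph{Open questions.}
We do not close the factor $\log(1/\eps)$ in Theorem~\ref{thm:inf2}, and we suspect that it is the lower bound that can be improved. We also do not determine the sample complexity at the borderline success probabilities excluded from Theorem~\ref{thm:inf1}.

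\section{Preliminaries}
\subsection{Quantum States and Protocols}
Throughout, $d=2^n\ge2$ and $\log$ has base $2$. In a \emph{$(k,q)$-protocol} each party receives $k$ copies of its state. Local operations, shared randomness and two-way classical communication are free. On every run at most $q$ qubits are sent, in either direction and over any number of rounds. Outputs come from a finite set.\footnote{All output distributions of a protocol are dominated by one finite measure, the trace of its POVM. So outputs in $[0,1]$ can be rounded to a finite set with an arbitrarily small loss in success probability, and our bounds are unaffected.} We write $Y^\Gamma$ for the transpose of $Y$ on Bob's registers. The following is the standard negativity bound; see~\cite{VW02}.

\begin{lemma}\label{lem:neg}
If $\{M_w\}$ is the POVM of a $(k,q)$-protocol and $Y$ is Hermitian, then $\sum_w|\Tr[M_wY]|\le2^q\|Y^\Gamma\|_1$.
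\end{lemma}
\begin{proof}
By teleportation, $\Tr[M_wY]=\Tr[\tilde M_w(Y\otimes\Phi)]$, where $\Phi$ consists of $q$ Bell pairs and $\{\tilde M_w\}$ is an $\LOCC$ measurement. The operators $\tilde M_w^\Gamma$ also form a POVM. So the sum is at most $\|Y^\Gamma\|_1\|\Phi^\Gamma\|_1=2^q\|Y^\Gamma\|_1$.
\end{proof}

For independent Haar random $\psi,\phi$, the overlap $x=|\langle\psi|\phi\rangle|^2$ has density $(d-1)(1-x)^{d-2}$ on $[0,1]$. Let $J_0,J_1,\dots$ be the monic orthogonal (Jacobi) polynomials for this density.

\begin{fact}\label{fact:jac}
The zeros of $J_\ell$ lie in $(0,1)$. The kernel $(\psi,\phi)\mapsto J_\ell(|\langle\psi|\phi\rangle|^2)$ is positive semidefinite~\cite{DGS75}. Moreover $x^k=\sum_{\ell=0}^kC_{k,\ell}J_\ell(x)$, where
\begin{equation}\label{eq:C}
C_{k,\ell}=\binom k\ell\frac{k!\,(d+2\ell-1)!}{\ell!\,(d+k+\ell-1)!}\le\frac{(k^2/d)^{k-\ell}}{(k-\ell)!}.
\end{equation}
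For $\ell\ge1$, the zeros of $J_\ell$ sum to $C_{\ell,\ell-1}\le\ell^2/d$.
\end{fact}
To check~\eqref{eq:C}, note that by Rodrigues' formula $\E[J_\ell(x)x^k]$ equals $\binom k\ell\int_0^1x^k(1-x)^{d+\ell-2}dx$ times a factor independent of $k$. Now divide by the value at $k=\ell$. The last claim follows by comparing coefficients of $x^{\ell-1}$ in the expansion of $x^\ell$.

For a power of two $D<d$, we write $\C^d$ as a direct sum of $B=d/D$ \emph{blocks} $\C^D$, with projectors $P_1,\dots,P_B$.

\begin{fact}\label{fact:haar}
Let $U$ be a Haar random unitary on $\C^d$.
\begin{enumerate}
\item[(a)] For a unit vector $v$, the variable $\|P_jUv\|^2$ has law $\mathrm{Beta}(D,d-D)$. So $B\|P_jUv\|^2$ has mean $1$, variance at most $1/D$, and $r$-th moment at most $r!$.
\item[(b)] For states with $\Tr[\rho\sigma]=f$, we have $\E[U\rho U^\dagger\otimes U\sigma U^\dagger]=\frac{(d-f)\id+(df-1)\swap}{d(d^2-1)}$.
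\item[(c)] For smooth real $F$, we have $\Var\,F(U)\le O(1/d)\,\E\|\nabla F\|^2$, with the gradient taken in the Hilbert--Schmidt metric. This follows from the logarithmic Sobolev inequality in~\cite{MM13}.
\end{enumerate}
\end{fact}

Let $\vee^rV$ be the symmetric subspace of $V^{\otimes r}$. The Fock space of $V$ is $\mathcal F(V)=\bigoplus_{r\ge0}\vee^rV$, and $\ket\vac$ is its vacuum. The coherent state of $v\in V$ is $\ket{\mathrm{coh}(v)}=e^{-\|v\|^2/2}\bigoplus_rv^{\otimes r}/\sqrt{r!}$. There is a unitary identification $\mathcal F(V\oplus V')=\mathcal F(V)\otimes\mathcal F(V')$ under which $\ket{\mathrm{coh}(v\oplus v')}=\ket{\mathrm{coh}(v)}\ket{\mathrm{coh}(v')}$. A $\mathrm{Poisson}(t)$ number of copies of $\ket\psi$ has the same density matrix as $\ket{\mathrm{coh}(\sqrt te^{i\varphi}\psi)}$ with $\varphi$ uniformly random.

\subsection{Subroutines}
\begin{fact}[\cite{ALL22}]\label{fact:all}
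For arbitrary $\rho,\sigma$, an $\LOCC$ protocol estimates $\Tr[\rho\sigma]$ to error $\eps$, with any fixed success probability below $1$, from $O(1/\eps^2+\sqrt d/\eps)$ copies. For success probability $2/3$, $\Omega(1/\eps^2)$ copies are necessary even for pure states and unrestricted joint measurements.
\end{fact}

\begin{fact}[Amplitude estimation~\cite{BHMT02}]\label{fact:ae}
Let $(\pi_j)$ be a known probability vector and let $S_j$ be unknown bits. One can estimate $\sum_j\pi_jS_j$ to error $\delta$, with probability $1-\eta$, using $O((1+1/\delta)\log(2/\eta))$ controlled queries to $\ket j\mapsto(-1)^{S_j}\ket j$.
\end{fact}

We also need a version, with many outcomes, of the factorization behind quantum signal processing~\cite{LC17,Haa19}.

\begin{lemma}\label{lem:qsp}
Let $(p_w)$ be finitely many polynomials of degree at most $m$ that are nonnegative on $[0,1]$ and sum to $1$. On the space with orthonormal basis $\{\ket w\}$, there are a unit vector $v$ and projectors $E_1,\dots,E_m$ such that
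\[
P(z)=(\id-E_m+zE_m)\cdots(\id-E_1+zE_1)\,v
\]
satisfies $|\langle w|P(e^{2i\vartheta})\rangle|^2=p_w(\cos^2\vartheta)$ for all $w$ and all real $\vartheta$.
\end{lemma}
\begin{proof}
By the Fej\'er--Riesz theorem, $p_w(\cos^2\vartheta)=|P_w(e^{2i\vartheta})|^2$ for a polynomial $P_w$ of degree at most $m$. Write $P(z)=\sum_wP_w(z)\ket w=\sum_{r=0}^mv_rz^r$. This vector has norm $1$ on the unit circle, which for $m\ge1$ forces $\langle v_0,v_m\rangle=0$. Let $E_m$ project onto the span of $v_m$. Then $(\id-E_m+z^{-1}E_m)P(z)$ is a polynomial of degree at most $m-1$, and it still has norm $1$ on the circle. The claim follows by induction.
\end{proof}

\section{Estimating Inner Product to Constant Accuracy}
We first define the integer $m$.

\begin{definition}
An \emph{estimator of degree $m$} is a finite family of real numbers $a_w$ and polynomials $p_w$ of degree at most $m$, where the $p_w$ are nonnegative on $[0,1]$ and sum to $1$. Its success probability at accuracy $\eps$ is
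\[
\inf_{f\in[0,1]}\ \sum_{w:\,|a_w-f|\le\eps}p_w(f).
\]
Let $s_m(\eps)$ be the supremum of this quantity over all estimators of degree $m$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1/2)$, $s\in(1/2,1)$ and $m\ge1$. Let $k^*(n,q)$ be the least $k$ for which some $(k,q)$-protocol estimates $|\langle\psi|\phi\rangle|^2$ to error $\eps$, with probability at least $s$, for all $n$-qubit states $\ket\psi,\ket\phi$.
\begin{enumerate}
\item[(a)] If $s>s_{m-1}(\eps)$, then $k^*(n,q)=\Omega(1+\sqrt{2^{n-q/m}})$.
\item[(b)] If $s<s_m(\eps)$, then $k^*(n,q)=O(1+\sqrt{2^{n-q/m}})$.
\end{enumerate}
The implied constants do not depend on $n$ or $q$.
\end{theorem}

The sequence $s_m(\eps)$ is positive and nondecreasing. By the next lemma it starts at or below $1/2$ and tends to $1$. So for every $s\in(1/2,1)$ outside this sequence, exactly one $m$ satisfies both hypotheses, and for fixed $s$ it obeys $1/(2\eps)-1\le m=O(1/\eps)$. This gives Theorem~\ref{thm:inf1}.

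\begin{lemma}
If $2\eps(m+1)<1$, then $s_m(\eps)\le1/2$. For every $m\ge1$, we have $s_m(\eps)\ge1-O(1/(m\eps))$.
\end{lemma}
\begin{proof}
For the first claim, the points $i/(m+1)$ with $0\le i\le m+1$ are more than $2\eps$ apart. Let $p$ be the sum of those $p_w$ for which $a_w$ is within $\eps$ of a point with even $i$. If the success probability exceeds $1/2$, then $p-1/2$ alternates in sign on $m+2$ points. This is impossible in degree $m$.

For the second claim we use the output distribution of amplitude estimation. Let $F(x)=|\frac1{m+1}\sum_{r=0}^me^{irx}|^2$ and $x_w=2\pi w/(m+1)$ for $0\le w\le m$. Put $a_w=\cos^2(x_w/2)$ and $p_w(\cos^2(x/2))=\frac12(F(x-x_w)+F(x+x_w))$. This is an estimator of degree $m$. The output $a_w$ is wrong only if both $x\pm x_w$ are farther than $2\eps$ from $2\pi\mathbb Z$. Since $F(y)\le\pi^2/((m+1)y)^2$ for $|y|\le\pi$, the wrong outputs have total probability $O(1/(m\eps))$.
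\end{proof}

\subsection{Lower bound in main theorem}
We may assume that the parties begin by applying a shared Haar random unitary to all their copies. This does not reduce the worst-case success probability. Call such a protocol \emph{twirled}. Both of our lower bounds come from the following lemma.

\begin{lemma}\label{lem:struct}
In a twirled $(k,q)$-protocol, the probability of each output $w$ is a real polynomial $p_w$ in $f=|\langle\psi|\phi\rangle|^2$. Write $p_w(z)=\sum_jp_{w,j}z^j$ and $\lambda=k^2/d$. Then
\begin{enumerate}
\item[(a)] $\sum_w|p_{w,j}|\le2^q(2\lambda)^j/j!$ for every $j$;
\item[(b)] $\sum_w|p_w(re^{i\varphi})|\le2^qe^{\lambda\varphi^2}$ for $0\le r\le1/2$ and real $\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each POVM element $M_w$ commutes with every $U^{\otimes2k}$. By Schur--Weyl duality it is a linear combination of permutations of the $2k$ registers. Let $x=|\langle\psi|\phi\rangle|^2$. If a permutation $\pi$ moves exactly $j$ registers from Alice to Bob, then
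\[
\langle\psi^{\otimes k}\phi^{\otimes k}|\pi|\psi^{\otimes k}\phi^{\otimes k}\rangle=x^j,
\qquad
\langle\psi^{\otimes k}\phi^{\otimes k}|\pi|\phi^{\otimes k}\psi^{\otimes k}\rangle=x^{k-j}.
\]
So $p_w$ is a polynomial of degree at most $k$, and its reversal is
\[
p_w^*(x):=x^kp_w(1/x)=\Tr\big[M_w\,(\ketbra\phi\psi^{\otimes k}\otimes\ketbra\psi\phi^{\otimes k})\big].
\]
For independent Haar random $\psi,\phi$, define $Y_\ell=\E[J_\ell(x)\,\ketbra\phi\psi^{\otimes k}\otimes\ketbra\psi\phi^{\otimes k}]$. Then
\[
Y_\ell^\Gamma=\E\big[J_\ell(x)\,\ketbra{\phi^{\otimes k}\bar\phi^{\otimes k}}{\psi^{\otimes k}\bar\psi^{\otimes k}}\big],
\]
which is positive semidefinite by Fact~\ref{fact:jac}. Its trace norm is therefore its trace, $\E[J_\ell(x)x^k]$. Lemma~\ref{lem:neg} gives
\[
\sum_w\big|\E[J_\ell(x)p_w^*(x)]\big|\le2^q\,\E[J_\ell(x)x^k].
\]
Expand $p_w^*=\sum_{\ell=0}^kc_{w,\ell}J_\ell$. Dividing the last inequality by $\E[J_\ell^2]$ gives $\sum_w|c_{w,\ell}|\le2^qC_{k,\ell}$.

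Now reverse again. Let $x_{\ell,1},\dots,x_{\ell,\ell}\in(0,1)$ be the zeros of $J_\ell$; they sum to at most $\lambda$. Then
\[
p_w=\sum_\ell c_{w,\ell}\,g_\ell,\qquad 1=\sum_\ell C_{k,\ell}\,g_\ell,\qquad\text{where}\quad g_\ell(z)=z^{k-\ell}\prod_{i=1}^\ell(1-x_{\ell,i}z).
\]
The coefficient of $z^u$ in the product has modulus at most $\lambda^u/u!$. By~\eqref{eq:C},
\[
\sum_w|p_{w,j}|\le2^q\sum_{t=0}^j\frac{\lambda^t}{t!}\frac{\lambda^{j-t}}{(j-t)!}=2^q\frac{(2\lambda)^j}{j!},
\]
which is (a). For $y\in(0,1)$ and $r\le1/2$ we have
\[
\frac{|1-yre^{i\varphi}|^2}{(1-yr)^2}=1+\frac{2yr(1-\cos\varphi)}{(1-yr)^2}\le1+2y\varphi^2\le e^{2y\varphi^2}.
\]
Hence $|g_\ell(re^{i\varphi})|\le e^{\lambda\varphi^2}g_\ell(r)$. Summing with weights $2^qC_{k,\ell}$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take a successful twirled protocol. If $\lambda>1$ there is nothing to prove. Otherwise, let $\tilde p_w$ be the part of $p_w$ of degree below $m$, and put $\delta_w=\sum_{j\ge m}|p_{w,j}|$. By Lemma~\ref{lem:struct}(a),
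\[
\delta:=\sum_w\delta_w\le e^2\,2^q\lambda^m .
\]
We have $\sum_w\tilde p_w=1$, and $\tilde p_w+\delta_w\ge p_w$ on $[0,1]$. So the polynomials $(\tilde p_w+\delta_w)/(1+\delta)$ form an estimator of degree $m-1$ with success probability at least $s/(1+\delta)$. Therefore $\delta\ge s/s_{m-1}(\eps)-1$, which is a positive constant. This gives $k^2/d=\Omega(2^{-q/m})$, and in particular $k\ge1$.
\end{proof}

\subsection{Upper bound in main theorem}
A \emph{slot} is a register $\C\ket\vac\oplus\C^D$, which is either empty or holds a particle. A \emph{shared particle} is a pair of slots, one for each party, in the subspace where exactly one of them is occupied. This subspace is $\C^2\otimes\C^D$, and we call its first factor the \emph{location qubit}. If $x,y\in\C^D$ are unit vectors with $\langle x|y\rangle=\gamma$, the location qubit of $(\ket x\ket\vac+\ket\vac\ket y)/\sqrt2$ has state
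\[
\tau_\gamma=\frac12\begin{pmatrix}1&\bar\gamma\\ \gamma&1\end{pmatrix}.
\]
The protocol has two stages. The first, shown in Figure~\ref{fig:extract}, produces shared particles. The second runs a walk on their locations.

\begin{figure}[ht]
\begin{tcolorbox}
\textbf{\emph{Input}}: copies of $\ket\psi$ and $\ket\phi$; constants $K\le K'\le N$; $B=d/D$ and $\mu=\sqrt{N/B}\le1$.\\
\textbf{\emph{Output}}: $K$ shared particles.
\begin{enumerate}
\item Each party takes a $\mathrm{Poisson}(\mu B)$ number of copies, applies a shared Haar random $U$ to each, and regards the result as a state on $\mathcal F(\C^D)^{\otimes B}$.
\item On every block, each party makes a two-outcome measurement. The outcome ``pass'' has Kraus operator $\sqrt\mu\,\Pi_0+\Pi_1$, where $\Pi_r$ projects onto $r$ particles. They select the first $K'$ blocks in which both passed.
\item In each selected block they measure the parity of the total number of particles. To do so, Alice adds her occupation number to a fresh qubit and sends it, and Bob adds his and measures it.
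\item They keep the first $K$ blocks of odd parity. If there are too few blocks here or in Step 2, they prepare $K$ particles on Alice's side instead.
\end{enumerate}
\end{tcolorbox}
\caption{Protocol to extract shared particles.}\label{fig:extract}
\end{figure}

\begin{lemma}\label{lem:extract}
For every $K$ and $\eta>0$ there is a $C$ such that the following holds whenever $C\le D\le d/C$. From at most $C\sqrt{d/D}$ copies and $C$ qubits of communication, the parties can produce $K$ shared particles whose location qubits are within trace distance $\eta$ of a mixture of states $\tau_\gamma^{\otimes K}$ with $|\gamma|^2=f$.
\end{lemma}
\begin{proof}
View the states in Step 1 as coherent states with independent uniform phases $\varphi_A,\varphi_B$. Write
\[
\sqrt B\,e^{i\varphi_A}U\psi=\bigoplus_jx_j,\qquad\sqrt B\,e^{i\varphi_B}U\phi=\bigoplus_jy_j,\qquad\gamma=e^{i(\varphi_B-\varphi_A)}\langle\psi|\phi\rangle .
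\]
Given $U$ and the phases, the blocks are independent, and block $j$ holds $\ket{\mathrm{coh}(\sqrt\mu x_j)}\ket{\mathrm{coh}(\sqrt\mu y_j)}$. Both parties pass in this block with probability
\begin{equation}\label{eq:pass}
\mu^2e^{-\mu(\|x_j\|^2+\|y_j\|^2)}(1+\|x_j\|^2)(1+\|y_j\|^2).
\end{equation}
The state is then proportional to $(\ket\vac+\ket{x_j})(\ket\vac+\ket{y_j})$. After an odd parity outcome, it is proportional to $\ket{x_j}\ket\vac+\ket\vac\ket{y_j}$.

Call $j$ \emph{good} if $\|x_j\|^2,\|y_j\|^2,\langle x_j|y_j\rangle$ are within $D^{-1/4}$ of $1,1,\gamma$ respectively. By Fact~\ref{fact:haar}(a), polarization and Chebyshev's inequality, each block is bad with probability $O(D^{-1/2})$. So at least half of the blocks are good, except with probability $O(D^{-1/2})$. By~\eqref{eq:pass}, Cauchy--Schwarz and the moment bounds in Fact~\ref{fact:haar}(a), the expected number of bad blocks in which both pass is $O(\mu^2BD^{-1/4})=O(ND^{-1/4})$.

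In a good block, both pass with probability at least $e^{-4}N/B$. For large $D$, the parity is then odd with probability at least $1/3$, and the resulting location qubit is within $O(D^{-1/4})$ of $\tau_\gamma$.

We now choose the constants in order. Take $K'$ so that $K'$ selected good blocks yield $K$ odd outcomes, except with probability $\eta/4$. Take $N$ so that both parties pass in at least $K'$ out of any $B/2$ good blocks, except with probability $\eta/4$. Cap the Poisson variables at $8\mu B/\eta=O(\sqrt{d/D})$, which costs $\eta/4$ by Markov's inequality. Finally, take $C\ge N$ so large that the resource bounds hold and the terms that vanish as $D\to\infty$ add up to at most $\eta/4$.
\end{proof}

\begin{lemma}\label{lem:walk}
Fix an estimator $(a_w,p_w)$ of degree $m$ and $\eta>0$. There is a $K$ such that, for every $D$, some protocol on $K$ shared particles sends $m\log D+O(1)$ qubits and has the following properties. Its output distribution depends only on the state of the location qubits. If that state is $\tau_\gamma^{\otimes K}$, the distribution is within $\eta$ of $(p_w(|\gamma|^2))_w$ in total variation.
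\end{lemma}
\begin{proof}
At each time one party, the \emph{holder}, has a pointer $j\in[K]$ and a register $\mathsf R$ with basis $\{\ket w\}$. The pointer always names a particle on the holder's side. Let $\ket{S,j}$ be the basis state in which the pointer is $j$ and $S\subseteq[K]\setminus\{j\}$ is the set of other particles on Alice's side.

In a \emph{transfer}, the holder swaps slot $j$ with an empty message slot, controlled on $j$. The holder then sends the message slot, the pointer and $\mathsf R$. The receiver swaps the message slot with their own slot $j$, which leaves the message slot empty. A transfer costs $\log D+O(1)$ qubits and preserves the label $(S,j)$. Neither transfers nor the operations below touch the factors $\C^D$, so we trace those out.

For $T\ne\emptyset$ and $S\ne[K]$, define
\[
\ket{A_T}=\frac1{\sqrt{|T|}}\sum_{j\in T}\ket{T\setminus\{j\},j},\qquad
\ket{B_S}=\frac1{\sqrt{K-|S|}}\sum_{j\notin S}\ket{S,j}.
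\]
Let $\Pi_A$ and $\Pi_B$ project onto the spans of these two orthonormal families. The holder can locally reflect the pointer about the uniform superposition over their occupied slots. This \emph{reflection} is $2\Pi_A-\id$ for Alice and $2\Pi_B-\id$ for Bob.

\emph{The protocol.} Take $v,E_1,\dots,E_m$ from Lemma~\ref{lem:qsp}. Alice checks that her set $T$ of occupied slots is nonempty, which fails with probability $2^{-K}$. She prepares the pointer by the isometry $\ket T\mapsto\ket{A_T}$, and puts $\mathsf R$ in the state $v$. In round $r=1,\dots,m$, the holder reflects controlled on $E_r$ and transfers; the new holder then reflects controlled on $\id-E_r$. At the end, $\mathsf R$ is measured.

\emph{The output distribution.} Choose an orthonormal eigenbasis of $\Pi_A\Pi_B\Pi_A$ on the range of $\Pi_A$. By Jordan's lemma, its vectors lie in mutually orthogonal subspaces of dimension at most two, each invariant under both projectors. Consider one of them, with eigenvalue $\cos^2\vartheta$. If it has dimension one, pad it with an unused dimension. It has orthonormal bases $(e_1,e_2)$ and
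\[
(e_1',e_2')=(\cos\vartheta\,e_1+\sin\vartheta\,e_2,\ \sin\vartheta\,e_1-\cos\vartheta\,e_2),
\]
where $\Pi_A$ projects onto $e_1$ and $\Pi_B$ onto $e_1'$. Use the first basis while Alice is the holder and the second while Bob is. In these coordinates, a reflection and a transfer are respectively
\[
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad H=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix}.
\]
Round $r$ therefore acts as $E_r\otimes HZ+(\id-E_r)\otimes(HZ)^{-1}$. The rotation $HZ$ has eigenvalues $\zeta=e^{\pm i\vartheta}$. On an eigenvector, round $r$ applies $\zeta^{-1}(\id-E_r+\zeta^2E_r)$ to $\mathsf R$, so $\mathsf R$ ends in the state $\zeta^{-m}P(\zeta^2)$. For either sign, $w$ has probability $p_w(\cos^2\vartheta)$. Overall, $w$ has probability $\E[p_w(\hat f)]$, where $\hat f$ is the result of measuring $\Pi_A\Pi_B\Pi_A$ on the initial state.

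\emph{Concentration of $\hat f$.} Let $\Lambda\ket T=\sum_{j\in T}\ket{T\setminus\{j\}}$ and $\hat n\ket T=|T|\ket T$. We have $\langle B_S|A_T\rangle=\langle S|\Lambda|T\rangle/\sqrt{|T|(K-|T|+1)}$. So, pulled back to the location qubits, $\Pi_A\Pi_B\Pi_A$ is
\[
\frac{\Lambda^\dagger\Lambda}{\hat n(K-\hat n+1)},
\]
where the numerator and denominator commute. In the state $\tau_\gamma^{\otimes K}$, the observable $\hat n$ has law $\mathrm{Binomial}(K,1/2)$. The operator $\Lambda$ is a sum of $K$ single-qubit operators of norm $1$, with a common mean of modulus $|\gamma|/2$. Expanding, and separating the terms with distinct indices, we get
\[
\langle\Lambda^\dagger\Lambda\rangle=K^2|\gamma|^2/4+O(K),\qquad\langle(\Lambda^\dagger\Lambda)^2\rangle=K^4|\gamma|^4/16+O(K^3).
\]
By Chebyshev's inequality, $\hat f\to|\gamma|^2$ in probability as $K\to\infty$, uniformly in $\gamma$. The finitely many $p_w$ are uniformly continuous on $[0,1]$, so a large enough $K$ works.
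\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $\eta>0$ and an estimator of degree $m$ with success probability at least $s+2\eta$. Run the protocols of Lemmas~\ref{lem:extract} and~\ref{lem:walk}, and output $a_w$. For some constant $C$ and every power of two $D\in[C,d/C]$, this succeeds with probability at least $s$, using $C\sqrt{d/D}$ copies and $m\log D+C$ qubits. Take
\[
\log D=\big\lfloor\min\{(q-C)/m,\ n-\log C\}\big\rfloor .
\]
If $D\ge C$, this gives the stated bound. Otherwise $q$ or $n$ is bounded by a constant, and the bound follows from Fact~\ref{fact:all}.
\end{proof}

\section{Bounds for Arbitrary $\eps$}
In this section all constants are absolute, and protocols must succeed with probability $2/3$.

\begin{theorem}\label{thm:ub}
Let $\eps\le1/2$ and $D\ge1$. There is a $(k,q)$-protocol that estimates $f=\Tr[\rho\sigma]$ to error $\eps$, for all $n$-qubit states $\rho,\sigma$, with
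\[
k=O\Big(\frac1{\eps^2}+\frac1\eps\sqrt{\frac dD}\Big),\qquad q=O\big(\min\{D,1/\eps\}\,\log(D/\eps)\big).
\]
\end{theorem}

\begin{theorem}\label{thm:lb}
There is a constant $C_1$ such that, for $\eps\le1/48$, every $(k,q)$-protocol that estimates $|\langle\psi|\phi\rangle|^2$ to error $\eps$ has
\[
k=\Omega\Big(\frac1{\eps^2}+\frac1\eps\sqrt{\frac d{q+1}}\;2^{-C_1\eps q}\Big).
\]
\end{theorem}

These imply Theorem~\ref{thm:inf2}. For $q\ge1$, the choice $D=(q+1)2^{2C_1\eps q}$ matches the lower bound using $O(q\log(1/\eps))$ qubits, and $q=0$ is covered by Fact~\ref{fact:all}. For part (a), take $D=cq/\log(1/\eps)$ with $c$ a small constant, or use Fact~\ref{fact:all} if this is below $1$. For part (b), take $D=2^{c\eps q}$, which is at least $\eps^{-4}$ once $C\ge4/c$, and use $\eps\sqrt{q+1}\le2^{\eps q}$ in the lower bound.

\subsection{Upper Bound}
We first state two lemmas, which are proved in the next two subsections. Let $\Pi=(\id+\swap)/2$ act on $\C^D\otimes\C^D$.

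\begin{lemma}[Weak swap test]\label{lem:weak}
Let $D\ge2$ and $0<a\le1/D$. Suppose that Alice and Bob hold $D$-dimensional registers in a joint state $\tau$, and that Alice also holds an independent control qubit. There is a protocol, consisting of one quantum message from Alice in $\C\ket\vac\oplus\C^{D^2}$ and one classical reply, with the following properties.
\begin{enumerate}
\item[(a)] All its operations are diagonal in the computational basis of the control qubit. On every input, the message has squared norm at most $3Da^2$ outside $\ket\vac$.
\item[(b)] The channel induced on the control qubit is conjugation by $\mathrm{diag}(1,e^{iX})$, where $X$ is a random variable with $\E X=a\Tr[\Pi\tau]$ and $\E X^2\le3a^2$.
\end{enumerate}
\end{lemma}

The second lemma concerns the reduction to dimension $D$. Suppose that each party applies a shared Haar random unitary to $k_0$ copies and measures $\{P_j\}_{j\le B}$ on each. Let $\omega_j$ be the number of Alice's copies found in block $j$ times the number of Bob's. Let $\rho_j,\sigma_j$ be the normalized post-measurement states in that block. Put
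\[
Z=\sum_j\omega_j\Tr[\rho_j\sigma_j],\qquad N=\frac{k_0^2}B,\qquad\alpha=\frac{d^2-B}{d^2-1}\in[\tfrac12,1],\qquad\beta=\frac{B(d-D)}{d^2-1}.
\]

\begin{lemma}\label{lem:mom}
If $D\ge2$ and $k_0\le B$, then $\E Z=N(\alpha f+\beta)$, $\Var\,Z=O(N)$ and $\E\sum_j\omega_j^2=O(N)$.
\end{lemma}

The protocol in Figure~\ref{fig:phase} combines these lemmas to write $f$ into the phase of one qubit. In it, $\eta$ is a small absolute constant.

\begin{figure}[ht]
\begin{tcolorbox}
\textbf{\emph{Input}}: $k_0=\lceil L\sqrt B/\eta\rceil$ copies of $\rho$ and $\sigma$. Put $\theta=2L/(\alpha N)$ and $W=N/\eta$.\\
\textbf{\emph{Output}}: a qubit close to $(\ket0+e^{iLf}\ket1)/\sqrt2$.
\begin{enumerate}
\item The parties measure their copies as above and announce the outcomes. Alice prepares a control qubit $\ket+$. They abort if $\sum_j\omega_j^2>W$.
\item From each block with $\omega_j>0$ they keep one pair $\rho_j\otimes\sigma_j$. The pair is \emph{light} if $\theta\omega_j\le1/D$, and \emph{heavy} otherwise.
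\item On all light pairs they run the weak swap test in parallel, with $a=\theta\omega_j$ and the same control qubit. Before sending, Alice measures whether at most $D$ of the messages are nonempty, and aborts if not.
\item By amplitude estimation, Alice obtains an estimate $Y$ of $\theta\sum_{j\text{ heavy}}\omega_jS_j$. Here $S_j\in\{0,1\}$ is the eigenvalue of $\Pi$ on pair $j$.
\item Alice advances the phase of the control qubit by $Y-\frac\theta2(\beta N+\sum_j\omega_j)$.
\end{enumerate}
\end{tcolorbox}
\caption{Protocol to write the inner product into a phase.}\label{fig:phase}
\end{figure}

\begin{lemma}\label{lem:phase}
There is a constant $C_2$ with the following property. Let $L\ge1$, and let $D\ge2$ be a power of two with $d/D\ge C_2L^2$. Using $O(L\sqrt{d/D})$ copies and $O(\min\{D,L\}\log(DL))$ qubits, Alice can obtain a qubit within trace distance $1/20$ of $(\ket0+e^{iLf}\ket1)/\sqrt2$.
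\end{lemma}
\begin{proof}
Take $C_2=4/\eta^2$. Then $k_0\le B$, $L^2/\eta^2\le N\le4L^2/\eta^2$ and $\theta^2W\le16\eta$. By Lemma~\ref{lem:mom}, Step 1 aborts with probability $O(\eta)$. Condition on the unitary and on outcomes for which it does not abort. There are then at most $W$ pairs, and they are in a product state. Put $r_j=\Tr[\Pi(\rho_j\otimes\sigma_j)]=(1+\Tr[\rho_j\sigma_j])/2$.

\emph{Light pairs.} Without Alice's check, Step 3 would advance the phase by a sum of independent random variables. By Lemma~\ref{lem:weak}, this sum has mean $\theta\sum_{j\text{ light}}\omega_jr_j$ and variance at most $3\theta^2W=O(\eta)$. The expected number of nonempty messages is at most $3D\theta^2W$. So the check fails with probability $O(\eta)$, and by the gentle measurement lemma it changes the state by $O(\sqrt\eta)$. After the check, the messages lie in a fixed subspace of dimension at most $(1+WD^2)^D$. Alice can therefore send them with $O(D\log(DL))$ qubits. Light pairs exist only if $D\le1/\theta=O(L)$, so this is within the budget.

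\emph{Heavy pairs.} The parties can apply $\sum_j\ketbra jj\otimes\swap_j$, or its controlled version, with $O(\log(DW))$ qubits. Alice sends the index together with her half of pair $j$, Bob swaps that half with his own, and he sends the message back. Up to a sign, this is a query to the bits $S_j$. All these queries commute with every $\swap_j$. So we may suppose that the $S_j$ were measured beforehand, which makes them independent bits with means $r_j$.

Let $H=\sum_{j\text{ heavy}}\omega_j$. Since the $\omega_j$ are integers, $\theta H\le\theta W=O(L)$. Since $D\theta\omega_j>1$ for heavy pairs, also $\theta H\le D\theta^2W=O(D)$. By Fact~\ref{fact:ae} with $\pi_j=\omega_j/H$, we need $O(1+\theta H)=O(\min\{D,L\})$ queries to bring $Y$ within $\eta$ of $\theta\sum_{j\text{ heavy}}\omega_jS_j$ with probability $1-\eta$. That sum has mean $\theta\sum_{j\text{ heavy}}\omega_jr_j$ and variance at most $\theta^2W=O(\eta)$.

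\emph{The total phase.} Up to the errors just listed, the final phase is
\[
\theta\sum_j\omega_jr_j-\frac\theta2\Big(\beta N+\sum_j\omega_j\Big)=\frac\theta2(Z-\beta N)=Lf+\frac\theta2(Z-\E Z).
\]
Without the conditioning, the last term has mean $0$ and variance $O(\theta^2N)=O(\eta^2)$. Altogether the trace distance is $O(\sqrt\eta)$, which is below $1/20$ for small enough $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Replace $D$ by $\min\{D,d\eps^2/C_2\}$, which changes the claimed number of copies by at most a constant factor. If now $D<4$, use Fact~\ref{fact:all}. Otherwise round $D$ down to a power of two, and set $I=\lfloor\min\{\frac12\log D,\log(1/\eps)\}\rfloor$.

We begin with an estimate $\hat f$ that has error at most $2^I\eps$ with probability $5/6$. If $2^I\eps\ge1/2$, take $\hat f=1/2$. Otherwise $2^I\ge\sqrt D/2$, and Fact~\ref{fact:all} supplies $\hat f$ within the budget of copies and with no qubits.

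For $i=I,I-1,\dots,1$, we reduce the error from $2^i\eps$ to $2^{i-1}\eps$ as follows. Apply Lemma~\ref{lem:phase} with $L_i=1/(2^i\eps)\ge1$ and $D_i=D/2^i\ge2$. Alice subtracts the phase $L_i\hat f$ and measures the Pauli $Y$ operator. The mean outcome is within $1/10$ of $\sin(L_i(f-\hat f))$. So $O(i)$ repetitions determine this sine to error $1/4$, except with probability $2^{-i}/6$. We have $|L_i(f-\hat f)|\le1$, and the sine has slope greater than $1/2$ on $[-1,1]$. Hence Alice learns $L_i(f-\hat f)$ to error $1/2$, as required.

The total failure probability is at most $1/3$. Stage $i$ uses $O(i\,2^{-i/2}\eps^{-1}\sqrt{d/D})$ copies and $O(i\,2^{-i}\min\{D,1/\eps\}\log(D/\eps))$ qubits. Summing over $i$ completes the proof.
\end{proof}

\subsection{The weak swap test}
\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Call the two registers $\mathsf A$ and $\mathsf B$. Let $\ket\Omega=\sum_{i=1}^D\ket{ii}$ and $\delta=2/(D+1)$. Let $dv$ be the Haar measure on unit vectors of $\C^D$, scaled to total mass $D$; a finite weighted $3$-design would serve equally well. Then $\int\ketbra vv\,dv=\id$ and $\int\ketbra{vv}{vv}\,dv=\delta\Pi$.

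\emph{Alice's message.} For an angle $t\in(0,\pi/2]$ chosen below, put
\[
z=e^{-it},\qquad u=\frac1{1+\delta(z-1)}=|u|e^{i\vartheta},\qquad\kappa=(1+D|u-1|^2)^{-1/2}.
\]
Let $(z_1,u_1)=(z,u)$ and $(z_0,u_0)=(\bar z,\bar u)$. Controlled on the value $c$ of her qubit, Alice applies the isometry
\[
\ket\chi_{\mathsf A}\mapsto\kappa\Big(\ket\chi_{\mathsf A}\ket\vac+(u_c-1)\ket\Omega_{\mathsf{AM}_1}\ket\chi_{\mathsf M_2}\Big).
\]
She sends the message, which lies in $\C\ket\vac\oplus(\mathsf M_1\otimes\mathsf M_2)$.

\emph{Bob's measurement.} Define $R=\bra\Omega_{\mathsf M_1\mathsf M_2}\Pi_{\mathsf M_2\mathsf B}$, a map from $\mathsf M_1\mathsf M_2\mathsf B$ to $\mathsf B$. Put
\[
\bra{\xi_v}=\bra vR-\delta^{-1}\bra{\bar v,v,v},\qquad\bra{e_v}=\bra\vac\bra v_{\mathsf B}+\bra{\xi_v}.
\]
We claim that $\int\ketbra{e_v}{e_v}\,dv\preceq\id$. First,
\[
\int\ket v\bra{\bar v,v,v}\,dv=\bra\Omega_{\mathsf M_1\mathsf M_2}\int\ketbra{vv}{vv}_{\mathsf M_2\mathsf B}\,dv=\delta R .
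\]
So $\int\ketbra v{\xi_v}\,dv=0$, and there are no cross terms between empty and nonempty messages. On empty messages the integral is the identity. For nonempty messages, note that the six permutations of $\mathsf M_1\mathsf M_2\mathsf B$ sum to $2\Pi+4\Pi\swap_{\mathsf M_1\mathsf M_2}\Pi$, with $\Pi$ acting on $\mathsf M_2\mathsf B$. Transposing $\mathsf M_1$ in the formula for the third Haar moment gives
\[
\int\ketbra{\bar v,v,v}{\bar v,v,v}\,dv=\frac{2\Pi+4R^\dagger R}{(D+1)(D+2)}.
\]
Therefore
\[
\int\ketbra{\xi_v}{\xi_v}\,dv=\frac{2\Pi+4R^\dagger R}{\delta^2(D+1)(D+2)}-R^\dagger R=\frac{D+1}{2(D+2)}\Pi-\frac{R^\dagger R}{D+2}\preceq\id,
\]
which proves the claim. Bob measures the POVM consisting of the elements $\ketbra{e_v}{e_v}\,dv$ and one remaining element, ``fail'', which annihilates empty messages. He reports the outcome to Alice.

\emph{Alice's correction.} Let $V_c=\id+(u_c-1)\Pi$ on $\mathsf{AB}$. On outcome $v$, the operator applied so far, from $\mathsf{AB}$ to $\mathsf A$, is
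\[
\kappa\Big(\bra v_{\mathsf B}V_c-\frac{u_c-1}\delta\ket v\bra{vv}\Big)=\kappa\big(\id+(z_c-1)\ketbra vv\big)\bra v_{\mathsf B}V_c .
\]
The equality uses $\bra{vv}V_c=u_c\bra{vv}$ and $\delta u_c(z_c-1)=1-u_c$. Since $|z_c|=1$, the factor $\id+(z_c-1)\ketbra vv$ is a unitary on $\mathsf A$. Alice undoes it, controlled on $c$, which leaves $\kappa\bra v_{\mathsf B}V_c$.

On outcome ``fail'', the operator applied is $u_c-1$ times an operator independent of $c$. Since $|u_0-1|=|u_1-1|$, a phase gate on the control qubit removes the dependence on $c$.

\emph{The effect on the control qubit.} Let $r=\Tr[\Pi\tau]$ and $g=\kappa^2|u|^2$. The probability of ``fail'' is $1-\kappa^2\Tr[V_1^\dagger V_1\tau]$. So the entry $\ketbra10$ of the control qubit is multiplied by
\[
\kappa^2\Tr[V_0^\dagger V_1\tau]+1-\kappa^2\Tr[V_1^\dagger V_1\tau]=1+gr\,(e^{2i\vartheta}-1).
\]
This equals $\E e^{iX}$, where $X=2\vartheta$ with probability $gr$ and $X=0$ otherwise.

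\emph{The choice of $t$.} From $|u|^{-2}=1-\delta(1-\delta)|z-1|^2$ and $|u-1|=\delta|u||z-1|$, we get
\[
1/g=1+\delta|z-1|^2\in[1,7/3].
\]
Also $\sin\vartheta=\delta|u|\sin t$ with $\vartheta\in(0,\pi/2)$, so $|u-1|=\sin\vartheta/\cos(t/2)\le\sqrt2\,\vartheta$. The quantity $2g\vartheta$ is continuous in $t$ and tends to $0$ as $t\to0$. At $t=\pi/2$ it is at least $2\delta/(1+2\delta)=4/(D+5)\ge1/D$. So we can choose $t$ with $2g\vartheta=a$. Then $\E X=ar$ and $\E X^2\le a^2/g\le3a^2$. The nonempty part of the message has squared norm at most $D|u-1|^2\le Da^2/(2g^2)\le3Da^2$.
\end{proof}

\subsection{Mean and variance computation}
\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $\rho'=U\rho U^\dagger$ and $\sigma'=U\sigma U^\dagger$, and put $a_j=\Tr[P_j\rho']$ and $b_j=\Tr[P_j\sigma']$. By Fact~\ref{fact:haar}(a), convexity and H\"older's inequality, $\E[a_j^rb_j^t]\le(r+t)!/B^{r+t}$. Given $U$, the two counts in block $j$ are independent binomials. Since $k_0\le B$,
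\[
\E\sum_j\omega_j^2\le\sum_j\E\big[(k_0a_j+k_0^2a_j^2)(k_0b_j+k_0^2b_j^2)\big]\le38N .
\]
Next, write $Z$ as a sum over the $k_0^2$ pairs formed by a copy of Alice's and a copy of Bob's. A pair contributes $\Tr[\rho_j\sigma_j]\in[0,1]$ if both copies fall in block $j$, and $0$ if they fall in different blocks. Given $U$, disjoint pairs are independent. Hence
\[
\E\,\Var(Z\mid U)\le\E\sum_j\big(k_0^2a_jb_j+k_0^3a_j^2b_j+k_0^3a_jb_j^2\big)\le14N .
\]
Also $\E[Z\mid U]=k_0^2F(U)$, where $F(U)=\Tr[\rho'\Delta(\sigma')]$ and $\Delta(X)=\sum_jP_jXP_j$. By Fact~\ref{fact:haar}(b),
\[
\E F=B\,\frac{(d-f)D+(df-1)D^2}{d(d^2-1)}=\frac{\alpha f+\beta}B,
\]
which gives the mean.

It remains to bound the variance of $F$. Its derivative along $e^{itH}U$ at $t=0$ is $i\Tr\big[H([\rho',\Delta(\sigma')]+[\sigma',\Delta(\rho')])\big]$. Since $\rho'^2\preceq\rho'$ and $\Delta(\sigma')^2\preceq\sum_jb_j^2P_j$, we have $\|\rho'\Delta(\sigma')\|_2^2\le\sum_ja_jb_j^2$. The same holds with the two states exchanged. Thus $\E\|\nabla F\|^2=O(1/B^2)$, and Fact~\ref{fact:haar}(c) gives $\Var(k_0^2F)=O(N^2/d)$. This is $O(N)$ because $N\le B\le d$. The law of total variance completes the proof.
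\end{proof}

\subsection{Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The term $1/\eps^2$ comes from Fact~\ref{fact:all}. For the other term, twirl the protocol and let $p(f)$ be the probability that its output exceeds $\frac14+\frac32\eps$. Define the entire function
\[
G(\zeta)=p(z(\zeta)),\qquad z(\zeta)=\tfrac14+\tfrac1{16}\sin\zeta .
\]
On the real line $|G|\le1$. Correctness gives $G(0)\le1/3$ and $G(\arcsin48\eps)\ge2/3$. So $|G'(\zeta_0)|\ge1/(72\pi\eps)$ at some real point $\zeta_0$.

Suppose that $|G|\le e^T$ on the strip $|\mathrm{Im}\,\zeta|\le h$, where $T\ge1$. By the three-lines theorem, $|G(\zeta)|\le e^{T|\mathrm{Im}\,\zeta|/h}$ on this strip. Cauchy's estimate on the circle of radius $h/T$ about $\zeta_0$ then gives $|G'(\zeta_0)|\le eT/h$. Consequently
\begin{equation}\label{eq:strip}
h\le C_0\,\eps T,\qquad\text{where }C_0=72\pi e .
\end{equation}
Let $\lambda=k^2/d>0$ and $q'=q+1$. We apply~\eqref{eq:strip} in two cases.

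\emph{Case $\lambda\ge q'$.} Take $h=\sqrt{q'/\lambda}\le1$. On the strip we have $|z|\le1/2$, $\mathrm{Re}\,z\ge1/8$ and $|\mathrm{Im}\,z|\le h/8$, so $|\arg z|\le h$. By Lemma~\ref{lem:struct}(b) we may take $T=2q'$. Then~\eqref{eq:strip} gives $\lambda\ge1/(4C_0^2\eps^2q')$.

\emph{Case $\lambda<q'$.} Take $h=1+\ln(q'/\lambda)\ge1$. On the strip we have $|z|\le e^h/2$. By Lemma~\ref{lem:struct}(a), $|G|\le2^qe^{2\lambda|z|}\le e^{4q'}$. Then~\eqref{eq:strip} gives $1\le h\le4C_0\eps q'$, and so
\[
\lambda=q'e^{1-h}\ge q'e^{-4C_0\eps q'}\ge\frac{e^{-4C_0\eps q'}}{16C_0^2\eps^2q'} .
\]

In both cases $k=\sqrt{\lambda d}\ge\dfrac{e^{-2C_0\eps q'}}{4C_0\eps}\sqrt{\dfrac d{q'}}$, which proves the theorem.
\end{proof}

\end{document}
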